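\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{An elementary proof of the proximal determination of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Vilches' comparison principle for proximal mappings, and hence of his theorem that a convex function can be recovered, up to a constant, from the norm of its proximal operator. The proof sums two inequalities along an explicit sequence. Its only tools are the nonexpansiveness of the proximal operator and the identity $f^{**}=f$.
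\end{abstract}

\section{Introduction}

Let $\H$ be a real Hilbert space, and let $\Gamma_0(\H)$ be the class of proper, lower semicontinuous, convex functions $f\colon\H\to\R\cup\{+\infty\}$. Moreau \cite{Moreau} showed that two such functions with the same proximal operator differ by a constant. Vilches \cite[Proposition~4.1]{Vilches} found that one number at each point is enough:

\begin{Theorem}[Vilches]\label{intro}
If $f,g\in\Gamma_0(\H)$ and $x_0\in\dom f\cap\dom g$ satisfy
$$
\Vert\prox_f(x)-x_0\Vert=\Vert\prox_g(x)-x_0\Vert\quad\textrm{for all }x\in\H,
$$
then $f-f(x_0)=g-g(x_0)$.
\end{Theorem}

\noindent He deduced it from a one-sided version \cite[Theorem~3.1]{Vilches}, which he reduced by duality to a comparison principle for norms of gradients due to P\'erez-Aros, Salas and Vilches \cite{PSV} (see \cite{BCD} for the earlier determination of $C^2$ functions). The difficulty lies in that principle. Its original proof relies on the existence and the asymptotic behavior of the gradient flow (see the account in \cite[Section~1]{DST}). Thibault and Zagrodny \cite{TZ} extended it beyond Hilbert spaces, and Ivanov and Zlateva \cite{IZ} proved a metric version by applying Ekeland's variational principle on an auxiliary set, with a logarithmic penalty.

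Here we prove the one-sided version directly (Theorem~\ref{comparison}). We keep the idea of \cite{PSV}, which is to descend along one function and compare how much the two functions decrease. Our observation is that, for proximal operators, the explicit steps $x\mapsto x-t\prox_g(x)$ already give the result, and no convergence of the iterates has to be established. The proof uses no differential equation, no variational principle and no derivative. It also dispenses with the Moreau decomposition and the calculus of Moreau envelopes used in \cite{Vilches}.

Section~\ref{Preliminaries} lists the textbook facts that we need. Section~\ref{Comparison} contains the proof of the comparison principle, and Section~\ref{Determination} derives from it both determination results of \cite{Vilches}.

\section{Preliminaries}\label{Preliminaries}

For $f\in\Gamma_0(\H)$, we write $\dom f=\{x: f(x)<+\infty\}$ and
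$$
f^*(x)=\sup_{u\in\H}\{\langle x,u\rangle-f(u)\},\qquad
\prox_f(x)=\operatorname*{argmin}_{u\in\H}\Big\{f(u)+\frac12\Vert x-u\Vert^2\Big\}.
$$
The following two facts are classical (see \cite{BC,Moreau}).

\begin{proposition}\label{classical}
Let $f\in\Gamma_0(\H)$.
\begin{itemize}
\item[(a)] The minimizer $\prox_f(x)$ exists and is unique, and $\Vert\prox_f(x)-\prox_f(y)\Vert\le\Vert x-y\Vert$ for all $x,y\in\H$.
\item[(b)] $f^{**}=f$. In particular, $\inf f^*=-f(0)$.
\end{itemize}
\end{proposition}

Let $F=(f+\frac12\Vert\cdot\Vert^2)^*$. Expanding the square in the definition of $\prox_f$ shows that the supremum defining $F(x)$ is attained at $u=\prox_f(x)$. Thus $F$ is finite everywhere, and testing the supremum defining $F(y)$ with this same $u$ gives
\begin{equation}\label{support}
F(x)-F(y)\le\langle\prox_f(x),x-y\rangle\quad\textrm{for all }x,y\in\H.
\end{equation}

\section{Comparison principle}\label{Comparison}

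The next statement is \cite[Theorem~3.1]{Vilches}, except that $x_0\in\dom f$ is now a conclusion instead of a hypothesis.

\begin{Theorem}\label{comparison}
If $f,g\in\Gamma_0(\H)$ and $x_0\in\dom g$ satisfy
$$
\Vert\prox_f(x)-x_0\Vert\le\Vert\prox_g(x)-x_0\Vert\quad\textrm{for all }x\in\H,
$$
then $x_0\in\dom f$ and $g-g(x_0)\le f-f(x_0)$.
\end{Theorem}

\begin{proof}
Since $\prox_{f(\cdot+x_0)}(x)=\prox_f(x+x_0)-x_0$, and likewise for $g$, we may assume that $x_0=0$. Let $F=(f+\frac12\Vert\cdot\Vert^2)^*$ and $G=(g+\frac12\Vert\cdot\Vert^2)^*$. By Proposition~\ref{classical}(b), $\inf F=-f(0)$ and $\inf G=-g(0)>-\infty$. Fix $x,z\in\H$ and $t\in(0,1)$, and define
$$
x_1=x,\qquad q_n=\prox_g(x_n),\qquad x_{n+1}=x_n-tq_n.
$$
We have $\Vert\prox_f(x_n)\Vert\le\Vert q_n\Vert$ by hypothesis, and $\Vert q_{n+1}-q_n\Vert\le t\Vert q_n\Vert$ by nonexpansiveness. Hence \eqref{support} gives
\begin{align}
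F(x_n)-F(x_{n+1})&\le t\langle\prox_f(x_n),q_n\rangle\le t\Vert q_n\Vert^2,\label{stepF}\\
G(x_n)-G(x_{n+1})&\ge t\langle q_{n+1},q_n\rangle\ge(1-t)\,t\Vert q_n\Vert^2.\label{stepG}
\end{align}
Summing \eqref{stepG}, we get
$$
S:=t\sum_{n\ge1}\Vert q_n\Vert^2\le\frac{G(x)+g(0)}{1-t}<+\infty,
$$
and so $\Vert x_n-x\Vert\le t\sum_{k<n}\Vert q_k\Vert\le\sqrt{nS}$ by the Cauchy--Schwarz inequality. Summing \eqref{stepF} and then using \eqref{support}, we get, for every $n$,
\begin{equation}\label{tail}
F(x)-F(z)-S\le F(x_n)-F(z)\le\Vert q_n\Vert\,\Vert x_n-z\Vert\le\sqrt n\,\Vert q_n\Vert\,\big(\sqrt S+\Vert x-z\Vert\big).
\end{equation}
Now $\liminf_n\sqrt n\,\Vert q_n\Vert=0$, because $\sum\Vert q_n\Vert^2$ converges and $\sum 1/n$ does not. Therefore
$$
F(x)-F(z)\le S\le\frac{G(x)+g(0)}{1-t}.
$$
Letting $t\to0$ and taking the supremum over $z$ yields $F+f(0)\le G+g(0)$. In particular, $f(0)$ is finite. Conjugation reverses this inequality, so Proposition~\ref{classical}(b) gives $g-g(0)\le f-f(0)$ after cancelling $\frac12\Vert\cdot\Vert^2$.
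\end{proof}

\begin{remark}
The ingredients have the following precedents. The functions $F$ and $G$ are the Moreau envelopes of $f^*$ and $g^*$ considered in \cite{Vilches}. The sequence $(x_n)$ is the Euler scheme for the flow used in \cite{PSV}, with $S$ in the role of the integral of the squared slope, and \eqref{stepG} is a standard estimate for the gradient method. Descent sequences along which slope times step length is summable occur in the metric theory \cite{TZ,DLS,IZ}. Finally, \cite[Theorem~1]{IZ} also needs a lower bound on only one of the two functions, and its proof uses an analogue of the middle inequality in \eqref{tail}.
\end{remark}

\section{Determination of convex functions}\label{Determination}

Theorem~\ref{intro} follows at once, and it suffices that one of the two functions be finite at $x_0$.

\begin{proposition}\label{main}
If $f,g\in\Gamma_0(\H)$ and $x_0\in\dom g$ satisfy
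$$
\Vert\prox_f(x)-x_0\Vert=\Vert\prox_g(x)-x_0\Vert\quad\textrm{for all }x\in\H,
$$
then $x_0\in\dom f$ and $f-f(x_0)=g-g(x_0)$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{comparison} to $(f,g)$, and then to $(g,f)$.
\end{proof}

In \cite[Theorem~4.1]{Vilches}, this result is combined with earlier criteria involving the subdifferential
$$
\partial f(x)=\{w\in\H: f(u)\ge f(x)+\langle w,u-x\rangle\textrm{ for all }u\in\H\}.
$$
For completeness, we prove that statement as well. When the closed convex set $\partial f(x)$ is nonempty, $\partial f(x)^\circ$ denotes the projection of $0$ onto it. We use three standard facts \cite{BC,Brezis}: the operator $\partial f$ is monotone; $x-\prox_{\lambda f}(x)\in\lambda\,\partial f(\prox_{\lambda f}(x))$ for all $x\in\H$ and $\lambda>0$; and $\prox_{\lambda f}(x)\to x$ as $\lambda\downarrow0$ for $x\in\dom f$.

\begin{Theorem}\label{equivalences}
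For $f,g\in\Gamma_0(\H)$ with $\inf f^*>-\infty$ and $\inf g^*>-\infty$, each of the following conditions implies the others:
\begin{itemize}
\item[(i)] $\Vert\prox_f(x)\Vert=\Vert\prox_g(x)\Vert$ for every $x\in\H$.
\item[(ii)] $f=g+\inf g^*-\inf f^*$.
\item[(iii)] $\partial f$ and $\partial g$ are nonempty at the same points, and $\partial f(x)^\circ=\partial g(x)^\circ$ at each such point $x$.
\item[(iv)] $\partial f=\partial g$.
\item[(v)] $\prox_f=\prox_g$.
\end{itemize}
\end{Theorem}

\begin{proof}
Since $f(0)=-\inf f^*$ and $g(0)=-\inf g^*$, Proposition~\ref{main} with $x_0=0$ gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iv)$\Rightarrow$(iii) and (v)$\Rightarrow$(i) are immediate.

The remaining implication (iii)$\Rightarrow$(v) is classical, and we recall the midpoint argument from \cite[Chapitre~II]{Brezis}. Fix $x\in\H$, and let $p=\prox_f(x)$, $q=\prox_g(x)$ and $m=(p+q)/2$. Then $x-p\in\partial f(p)$ and $x-q\in\partial g(q)$. By (iii), both $p$ and $q$ lie in $\dom f$, and hence so does $m$. For $\lambda>0$, let $u_\lambda=\prox_{\lambda f}(m)$ and $w_\lambda=\partial f(u_\lambda)^\circ=\partial g(u_\lambda)^\circ$. As $(m-u_\lambda)/\lambda\in\partial f(u_\lambda)$, the projection inequality gives $\langle w_\lambda,m-u_\lambda\rangle\ge\lambda\Vert w_\lambda\Vert^2\ge0$. By the monotonicity of $\partial f$ and $\partial g$,
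$$
\langle x-p,p-u_\lambda\rangle+\langle x-q,q-u_\lambda\rangle
\ge\langle w_\lambda,p-u_\lambda\rangle+\langle w_\lambda,q-u_\lambda\rangle
=2\langle w_\lambda,m-u_\lambda\rangle\ge0.
$$
As $\lambda\downarrow0$, we have $u_\lambda\to m$, so the left-hand side tends to $-\frac12\Vert p-q\Vert^2$. Thus $p=q$.
\end{proof}

\begin{remark}
In the arXiv version of \cite{Vilches}, the constant in (ii) is printed with the opposite sign. The case $f=g+1$, in which $f^*=g^*-1$, shows that the sign above is the correct one.
\end{remark}

\end{document}
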